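# The Rate Limit of Efficient Prediction-Powered Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact next-symbol predictor yields optimal lossless compression with one predictor call per symbol. Recent schemes use such predictors for lossy compression and control the distortion of every sequence, but they come with no guarantee on the rate. We determine the best rate that an efficient scheme can guarantee. For every finite alphabet and bounded distortion measure, it is the rate of time sharing between lossless coding with the predictor and lossy coding that ignores it. One call per symbol achieves this rate on every sequence. Conversely, for any prescribed statistics of the predictor's outputs, we construct sources on which any improvement takes a number of calls exponential in the context length. On these sources the predictor is exact, and the rate-distortion function is as small as the prescribed statistics permit. It can be arbitrarily close to zero, with a zero-delay code attaining it. Under the learning-with-errors assumption, the same limit holds for all polynomial-time schemes, even if they know the predictor's parameters. We also show that the worst-case number of calls needed to approach Shannon's limit is exponential in the mutual information between the past and the future of the source.

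## I. Introduction

### A. Context and Motivation

Arithmetic coding turns a next-symbol predictor into a lossless code whose length is the predictor's log-loss, and it evaluates the predictor once per symbol. This is why large language models are strong lossless compressors [3], [4].

Zecchin et al. [1], extending [2], carry this idea to lossy communication. The two terminals share a black-box predictor, and the goal is to minimize the bit rate subject to a distortion bound that holds on every sequence. Their schemes, online conformal sparse compression (OCSC) and online conformal rate-distortion compression (OCRDC), provably meet the distortion bound. The rates are assessed by experiment, and the experiments expose a difficulty. The receiver runs the predictor on its own reconstructions, so its errors spoil later predictions. For a baseline that drops tokens at random, this pushes the rate above that of lossless coding.

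One may hope that a better algorithm removes the difficulty, for instance by searching over reconstructions, repairing the context, or retraining on corrupted contexts. This paper asks whether arithmetic coding has any lossy counterpart: given an exact predictor, what rate can an efficient scheme guarantee?

### B. Related Work

Efficient codes attain the rate-distortion function of memoryless sources [5], and universal schemes attain it for stationary ergodic sources [6], [7]. The latter guarantees are asymptotic in the horizon for a fixed source, and give no efficient method when the memory is long. Revealing the true past to the decoder gives a classical lower bound on the rate [8], [9]. Coding blocks separately gives an upper bound [10]. Neither bound accounts for the cost of using the source model.

Pseudorandom sources are hard to compress even losslessly [11], but they have no efficient exact predictor. Mazor, Morgan and Pass [12] relate efficient prediction to monotone lossless compression, and show that efficient compression need not imply efficient prediction. We study the opposite implication in the lossy case. Computational obstacles are known for channel simulation [13] and for conditioning autoregressive models [14], but a lossy code need not perform either task. Nagle et al. [15] formulate a rate-distortion problem for the prompts of a black-box model. To our knowledge, no earlier work determines the lossy rate that can be guaranteed efficiently from an exact predictor.

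Our computational construction uses the lossy functions of Peikert and Waters [16], in the "low rank plus noise" form of [17], [18]. Such functions have also been used to hide entanglement [19]. One step of our analysis adapts the linear-independence argument of Zyablov and Pinsker for list decoding [20].

### C. Contributions

- We give a code that achieves a single-letter time-sharing rate $R_{\rm ts}(D)$ on every sequence, with one call per symbol (Theorem 1).
- We prove that no black-box code with subexponentially many calls can guarantee a lower rate, whatever its delay and computing power. The rate-distortion function of the hard sources approaches the bound for a decoder that is told the true past. We locate, up to polynomial factors, the number of calls at which the rate drops from one curve to the other (Theorem 2).
- We show that $2^{\Theta(\Pi)}$ calls per symbol are necessary and sufficient, in the worst case, to approach Shannon's limit for sources with $\Pi$ bits of predictive information (Theorem 3).
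- Under a standard lattice assumption, we extend the converse to all polynomial-time codes that know the predictor's parameters. This covers fine-tuned predictors and learned codecs (Theorem 4).

Section II sets up the model. Section III presents the time-sharing code. Sections IV and V treat black-box and known predictors. Section VI evaluates the bounds for outage distortion, and Section VII concludes. Proofs are in the Appendix.

## II. System Model

The alphabet is $\mathcal X=\{0,\dots,V-1\}$ with $V\ge2$. The distortion measure $d:\mathcal X\times\mathcal X\to[0,D_{\max}]$ satisfies $d(x,x)=0$ and is summed over the symbols of a string. Logarithms are in base 2. Distances between distributions are in $\ell_1$.

A predictor assigns a distribution $\hat p_t(\cdot\mid x^{t-1})$ to every context $x^{t-1}$. It has *context length* $m\ge1$ if it depends only on $t$ and the last $m$ symbols. The *matched source* draws $X_t\sim\hat p_t(\cdot\mid X^{t-1})$, so the predictor is exact for it.

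A *code* consists of an encoder, which maps $X^T$ to a binary string $M$, and a decoder, which maps any binary string to a reconstruction $\hat X^T\in\mathcal X^T$. They share randomness that is independent of the source and the predictor. A *call* returns the whole distribution $\hat p_t(\cdot\mid x^{t-1})$, for a time and context chosen adaptively by either terminal. The realized rate and distortion are
$$R_T=\frac{|M|}{T},\qquad D_T=\frac{d(X^T,\hat X^T)}{T}.$$
The deterministic guarantee of [1], in its strongest form, requires
$$d(X^t,\hat X^t)\le Dt+C\quad\text{for all } t \text{ and all source sequences.}\tag{1}$$

Our converses impose no delay constraint. They therefore cover every zero-delay scheme with prefix-free packets, including OCSC and OCRDC, by taking $M$ to be the concatenation of the packets. They also cover the erasure channels with feedback in [1]: the erasures can be generated from the shared randomness, and $M$ then consists of the delivered packets.

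A *profile* describes the statistics of the predictor's outputs. It consists of distinct distributions $W(\cdot\mid u)$ on $\mathcal X$, indexed by a finite set $\mathcal U$, and their frequencies $\nu(u)>0$. Let $(U,X)\sim\nu(u)W(x\mid u)$. Write $P$ for the law of $X$, and $H=H(X\mid U)$ for the log-loss. In statements about running time, all numerical data are rational.

We compare three curves.

*Shannon's limit* for the matched source is
$$R_T^*(D)=\min\Big\{\tfrac1T I(X^T;Y^T):\ \mathbb E\,d(X^T,Y^T)\le TD\Big\}.$$

The *genie-aided rate* is the conditional rate-distortion function
$$R_{\rm g}(D)=\min\{I(X;Y\mid U):\ \mathbb E\,d(X,Y)\le D\}.$$
It vanishes for $D\ge D_0:=\sum_u\nu(u)\min_y\sum_xW(x\mid u)d(x,y)$. If the prediction at a uniformly random time has law $\nu$, then $R_T^*\ge R_{\rm g}$, because $I(X^T;Y^T)\ge\sum_tI(X_t;Y_t\mid X^{t-1})$ [8]. Thus $R_{\rm g}$ is the least rate that the profile permits.

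The *time-sharing rate* is
$$R_{\rm ts}(D;P,H)=\min\{(1-\theta)H+\theta I(X;Y):\ \theta\,\mathbb E\,d(X,Y)\le D\},\tag{2}$$
where $X\sim P$ and the minimum is over $\theta\in[0,1]$ and test channels $P_{Y|X}$. We abbreviate it to $R_{\rm ts}(D)$. It is the lower convex envelope of the minimum of $H$ and the memoryless rate-distortion function of $P$.

The function $R_{\rm ts}$ is convex, nonincreasing and, by compactness, lower semicontinuous. It is therefore continuous on $[0,\infty)$. Define
$$J(s)=\min_{P_{Y|X}}\{I(X;Y)+s\,\mathbb E\,d(X,Y)\},\qquad \Lambda(s)=\min\{H,J(s)\}.$$
By (2), $\Lambda(s)=\min_{D\ge0}\{R_{\rm ts}(D)+sD\}$, and convex duality gives
$$R_{\rm ts}(D)=\sup_{s\ge0}\{\Lambda(s)-sD\}.\tag{3}$$
For $D>0$, only slopes $s\le(\log V)/D$ matter, so $R_{\rm ts}$ is also continuous in $(P,H)$.

## III. Time-Sharing Compression

### A. The Scheme

The encoder cuts the sequence into segments much longer than the context. In a *predictive* segment, it sends the preceding $m$ source symbols uncompressed and then codes the segment losslessly with the predictor. In a *quantized* segment, it applies a fixed vector quantizer and ignores the predictor. The predictor is thus never run on a corrupted context. In the zero-delay variant, the quantized segments are simply skipped.

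### B. Theoretical Guarantees

For a sequence $x^T$, let $\hat P$ be its empirical distribution. Let $\hat H=-\frac1T\sum_t\log\hat p_t(x_t\mid x^{t-1})$ be its log-loss, assumed finite.

**Theorem 1.** *Fix $D\in(0,D_{\max}]$ and a predictor of context length $m$. The following codes run in polynomial time and make at most one call per symbol at each terminal.*

*(i) For every $\delta>0$ there is a constant $c$, independent of the predictor, such that for $T\ge cm$ a deterministic code achieves, on every sequence,*
$$D_T\le D,\qquad R_T\le R_{\rm ts}(D;\hat P,\hat H)+\delta.$$

*(ii) For every integer $1\le N\le T$, a zero-delay code satisfies (1) with $C=ND$. On every sequence, its rate averaged over the shared randomness is at most*
$$\Big(1-\frac{D}{D_{\max}}+\frac1N\Big)\hat H+\frac{2m\lceil\log V\rceil}{N},$$
*when a transmitted symbol is charged its ideal length $-\log\hat p_t(x_t\mid x^{t-1})$. Integer lengths add at most one bit per transmitted symbol.*

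*Proof.* See Appendix A.

This scheme never uses prediction and distortion at the same time. The next two sections show that no efficient scheme can guarantee more.

## IV. Compression with a Black-Box Predictor

### A. Block-Driven Sources

Fix a profile and write $X^T=(\mathbf X_1,\dots,\mathbf X_B)$, with blocks of length $n$ and $T=nB$. Let $\mathbf X_0$ be the all-zero block. A map $F:\mathcal X^n\to\mathcal U^n$ defines the source
$$\mathbf U_i=F(\mathbf X_{i-1}),\qquad \mathbf X_i\sim W^n(\cdot\mid\mathbf U_i).\tag{4}$$
Its exact predictor at position $j$ of block $i$ is $W(\cdot\mid F_j(\mathbf x_{i-1}))$, with context length less than $2n$. If $W$ is positive, the blocks form an ergodic Markov chain and the predictor satisfies the bounded log-loss assumption of [1].

Such a source is highly compressible if the predictions for each block have a short description.

**Definition 1.** A string in $\mathcal U^n$ is *$(\gamma,\ell)$-regular* if the empirical distribution of its $\lfloor n/\ell\rfloor$ consecutive pieces of length $\ell$ is within $\gamma$ of $\nu^\ell$. A *$(\gamma,\ell)$-summary* of $F$ is a list of at most $2^{\gamma n}$ regular strings such that every value of $F$ differs from some list entry in at most $\gamma n$ positions.

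**Lemma 1.** *For all $D,\delta>0$ there are $\ell\ge1$ and $\gamma\in(0,1)$ such that the following holds for large $n$. If $F$ has a $(\gamma,\ell)$-summary, then a code with delay at most $\ell-1$ satisfies (1) with $C=nD_{\max}$ and achieves*
$$\mathbb E D_T\le D,\qquad \mathbb E R_T\le R_{\rm g}(D)+\delta\tag{5}$$
*on the source (4). In particular, $R_T^*(D)\le R_{\rm g}(D)+\delta$. If $D>D_0$, the code has zero delay. Apart from finding and evaluating one list entry per block, it runs in polynomial time.*

*Proof.* See Appendix B.

### B. Theoretical Guarantees

We now hide the summary. Let $h:\mathcal X^n\to\{1,\dots,K\}$ be a uniformly random function. Independently, draw $G(1),\dots,G(K)$ i.i.d. from $\nu^n$. The *hashed predictor* is given by (4) with $F=G\circ h$. A black-box code is chosen before $(h,G)$ and learns about them only through calls and the source sequence.

**Theorem 2.** *Fix a profile and $D,\delta>0$. There are constants $\kappa,c>0$ and $n_0,B_0$ such that the following holds for the hashed predictor and its matched source whenever $n\ge n_0$, $B\ge B_0$ and $2\le K\le2^{\kappa n}$.*

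*(i) Every code that makes at most $Q$ calls satisfies*
$$\Pr\big[R_T<R_{\rm ts}(D_T)-\delta\big]\le c\,\frac{Q+B}{K}.\tag{6}$$
*The probability is over the predictor, the source and the shared randomness.*

*(ii) There is a code that makes at most $2T+n\lceil2K\ln K\rceil$ calls, satisfies (1) with $C=nD_{\max}$, and achieves (5) with probability at least $1-2/K$ over the predictor. Its delay is bounded independently of $n$, and is zero if $D>D_0$.*

*Proof.* See Appendices C and D.

Take $K=\lfloor2^{\kappa n}\rfloor$ and a horizon polynomial in $n$. The best rate then stays at $R_{\rm ts}$ for $o(K)$ calls, and drops to $R_{\rm g}$ by $O(n^2K)$ calls.

The converse rests on a dichotomy. If the decoder ever submits the exact block $\mathbf X_i$ to the predictor, then the message has described that block almost losslessly. Otherwise, unless a hash collision occurs, the next block looks memoryless to the decoder.

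The proof also shows that $(\hat P,\hat H)$ is arbitrarily close to $(P,H)$ with high probability. Every pair $(P,H)$ with $0\le H\le H(P)$ comes from a profile: let $U$ be the output of an erasure channel with input $X$. Theorems 1 and 2 therefore identify $R_{\rm ts}$ as the optimal guarantee for every such pair. Knowing the entire profile does not improve the guarantee.

### C. The Role of Predictive Information

The *predictive information* of a source is $\max_tI(X^t;X_{t+1}^T)$ [21]. It governs the number of calls needed in general. We state this for the rate-plus-distortion objective on which OCRDC is based. Let
$$J_T^*(s)=\min_D\{R_T^*(D)+sD\},\qquad J_{\rm g}(s)=\min_D\{R_{\rm g}(D)+sD\}.$$
Call a code *$(\Pi,\delta)$-optimal* if $\mathbb E[R_T+sD_T]\le J_T^*(s)+\delta$ on every matched source with predictive information at most $\Pi$.

**Theorem 3.** *Fix $s,\delta>0$.*

*(i) There is a constant $c$ such that, for all $\Pi\ge1$ and $T\ge c\Pi$, some $(\Pi,\delta)$-optimal code makes at most $2^{c\Pi}$ calls per symbol.*

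*(ii) Suppose that $\Lambda(s)>J_{\rm g}(s)+\delta$ for some profile. Then there is a constant $c'$ such that, for every large $\Pi$ and some $T\in[c\Pi,c'\Pi]$, every $(\Pi,\delta)$-optimal code makes at least $2^{\Pi/2}/c'$ calls.*

*Proof.* See Appendix E.

The code in part (i) uses the predictor only to generate training samples. In the worst case, access to exact probabilities can thus improve only the constant in the exponent.

## V. Compression with a Known Predictor

A designer who could inspect the hashed predictor would transmit $h(\mathbf X_{i-1})$. This section shows that the limit persists for predictors whose parameters are public.

### A. Linear Predictors

Let $k=\lceil\sqrt n\rceil$, and let $q$ be the least prime with $q\ge n^2$. Let $\chi$ be the law of a centered Gaussian of variance $k$, rounded to an integer and conditioned on $[-k,k]$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

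**Assumption 1 (Learning with errors).** *Let $A_1\in\mathbb Z_q^{n\times k}$ and $\mathbf z\in\mathbb Z_q^k$ be uniform, and let $\mathbf e\sim\chi^n$. No polynomial-size circuit family distinguishes $(A_1,A_1\mathbf z+\mathbf e)$ from a uniform pair with non-negligible advantage.*

This is the standard decisional assumption with polynomial modulus. Regev [22] gave a quantum reduction to it from worst-case lattice problems.

Partition $\mathbb Z_q$ into arcs indexed by $u\in\mathcal U$, with sizes within one of $q\nu(u)$. Let $\psi$ map each residue to the index of its arc, acting coordinatewise on vectors. The *linear predictor* with parameters $A\in\mathbb Z_q^{n\times n}$ and $\mathbf b\in\mathbb Z_q^n$ is given by (4) with
$$F(\mathbf x)=\psi(A\mathbf x+\mathbf b).\tag{7}$$
It is a single linear layer followed by a periodic activation. We draw $\mathbf b$ uniformly and set
$$A=A_1A_2+Z,\tag{8}$$
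where $A_1\in\mathbb Z_q^{n\times k}$ and $A_2\in\mathbb Z_q^{k\times n}$ are uniform and $Z\sim\chi^{n\times n}$, all independently.

### B. Theoretical Guarantees

**Theorem 4.** *Fix a profile and $D,\delta>0$. There is a constant $B_0$ such that the following holds for the source given by (4), (7) and (8), with any polynomially bounded $B=B(n)\ge B_0$.*

*(i) Under Assumption 1, consider any code whose encoder and decoder are polynomial-size circuit families that receive $(A,\mathbf b,A_1)$ as input. Then*
$$\Pr\big[R_T<R_{\rm ts}(D_T)-\delta\big]\ \text{ is negligible.}$$

*(ii) There is a polynomial-time code whose decoder uses only $(\mathbf b,A_1)$, and whose encoder also uses $A_2$, with the following properties. It satisfies (1) with $C=nD_{\max}$, and achieves (5) with probability $1-2^{-\Omega(n)}$ over the parameters. Its delay is bounded independently of $n$, and is zero if $D>D_0$.*

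*Proof.* See Appendices C and F.

In part (i), the terminals may use their shared randomness to generate polynomially many training sequences and run any efficient learning algorithm on them. Retraining on corrupted contexts and end-to-end learning of a codec are therefore covered. By part (ii), a fast and nearly optimal codec exists. It cannot be found efficiently, even when its decoder is given.

## VI. Example: Outage Distortion

Let $d(x,y)=\mathbb 1\{x\ne y\}$ and let $U$ be uniform on $\mathcal X$. Suppose that the predictor gives probability $1-p$ to the token $U$ and spreads the rest evenly, where $0<p<1-1/V$. Then $P$ is uniform, $D_0=p$, and $H=h_2(p)+p\log(V-1)$, where $h_2$ is the binary entropy.

Here $J(s)=\log V-\log(1+(V-1)2^{-s})$. Solving $J(s)=H$ in (3) gives
$$R_{\rm ts}(D)=(1-D)H-D\log\frac{V-1}{V-2^H},\qquad 0\le D\le1-\frac{2^H}{V}.\tag{9}$$

For the vocabulary size $V=50257$ used in [1], with $p=0.2$ and $D=0.25$, the limiting rates on our sources are as follows.

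| Code | Bits per token |
|---|---|
| Lossless coding with the predictor | 3.8453 |
| Skipping a quarter of the text (Theorem 1(ii), ideal lengths) | 2.8840 |
| Best efficient code, with any delay | 2.8839 |
| Zero-delay code that knows the summary | 0 |

For large vocabularies, leaving a fraction $D$ of the text unsent is thus almost exactly optimal in the worst case.

The example also rules out approximation by constant factors, even for $V=2$. Fix $0<D<1-1/V$ and any $\beta\ge1$, and choose $p<D/\beta$. Then $R_T^*(D/\beta)$ can be made arbitrarily small. Yet efficient codes need a rate close to $R_{\rm ts}(D)>0$ at the larger distortion $D$.

## VII. Conclusion

The best rate that can be guaranteed efficiently from an exact next-symbol predictor is the time-sharing rate (2), even when the true rate-distortion function is as small as the predictor's statistics allow. This holds unconditionally for black-box schemes, and under learning with errors for all polynomial-time schemes.

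These are worst-case results. They do not say that natural text is hard to compress, and our hard predictors are very sensitive to their context. They show that any better rate guarantee for OCSC, OCRDC or their successors must assume more than predictive accuracy, such as stability under context errors. Theorem 2 does not cover oracles that can fill in missing symbols. The exact worst-case rate at zero delay also remains open, although (9) nearly determines it for large vocabularies with ideal codeword lengths.

## Appendix: Proofs

### A. Proof of Theorem 1

**Part (i).** Fix a small $\epsilon>0$. For an input law $P'$ and a test channel $\Phi$, write $I(P',\Phi)$ and $d(P',\Phi)$ for the mutual information and expected distortion.

We use the type covering lemma [23, Lemma 9.1]. For $\ell\ge\ell_0(d,\epsilon)$, every type class $P'$ of length $\ell$ can be covered within any per-symbol distortion $\Delta\ge0$ by at most $2^{\ell(R_{P'}(\Delta)+\epsilon)}$ strings. Here $R_{P'}$ is the memoryless rate-distortion function.

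Given $\Phi$, cover each type $P'$ at level $d(P',\Phi)$, and describe a string by its type and its codeword. For a fixed large $\ell$, this prefix-free quantizer spends at most $\ell(I(P',\Phi)+2\epsilon)$ bits on a string of type $P'$, with distortion at most $\ell\,d(P',\Phi)$. Since the codeword lengths are bounded, only finitely many quantizers arise as $\Phi$ varies.

Cut $x^T$ into $N=\lceil1/\epsilon\rceil$ equal segments whose length is a multiple of $\ell$. The remainder, of fewer than $N\ell$ symbols, is sent uncompressed. Each segment is predictive, quantized or uncompressed. The encoder tries every quantizer and all $3^N$ assignments, and keeps the shortest description with distortion at most $DT$. It names its choice in $O_\epsilon(1)$ bits. All predictive segments use the true context, so one call per symbol suffices.

Let $(\theta,\Phi)$ attain (2) for $(\hat P,\hat H)$. Mutual information is concave in the input law. Hence quantizing all segments costs at most $T(I(\hat P,\Phi)+2\epsilon)$ bits, with distortion at most $T\,d(\hat P,\Phi)$. Making all segments predictive costs at most $T\hat H+N(m\lceil\log V\rceil+2)$ bits, with no distortion.

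Consider the linear program in which segment $j$ is quantized with weight $\theta_j\in[0,1]$ and predictive with weight $1-\theta_j$, subject to total distortion at most $DT$. The choice $\theta_j=\theta$ is feasible and costs at most $T(R_{\rm ts}(D;\hat P,\hat H)+2\epsilon)+O_\epsilon(m)$ bits. There is one constraint besides the bounds on the $\theta_j$, so an optimal vertex has at most one fractional coordinate. Sending that segment uncompressed adds at most $\epsilon T\lceil\log V\rceil$ bits and no distortion. Choose $\epsilon$ small and then $c$ large.

**Part (ii).** Skip $\lfloor ND/D_{\max}\rfloor$ consecutive symbols out of every $N$, with a shared uniform phase. After each gap, send the last $m$ source symbols uncompressed. Code every unskipped symbol with the predictor on the true context.

Any $N$ consecutive symbols incur distortion at most $ND$, which gives (1). Each symbol is coded with probability at most $1-D/D_{\max}+1/N$, and at most $\lceil T/N\rceil\le2T/N$ gaps end within the horizon. ∎

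### B. Proof of Lemma 1

With i.i.d. side information at both terminals, fixed-length codes achieve $R_{\rm g}$ [24, Ch. 11]. Since $R_{\rm g}$ is continuous, there is a code for some number $\ell$ of i.i.d. pairs $(U,X)$ that uses at most $\ell(R_{\rm g}(D)+\delta/2)$ bits and has expected distortion $\ell D'$ with $D'<D$. If $D>D_0$, take $\ell=1$, send nothing, and output the best guess given $U$.

Each block begins with a one-bit flag. Block $i$ is sent uncompressed if the distortion of the earlier blocks exceeds $Dn(i-1)$. Otherwise the encoder names a list entry $\tilde{\mathbf u}$ close to $F(\mathbf X_{i-1})$. It then applies the length-$\ell$ code to each piece, with side information taken from $\tilde{\mathbf u}$. Leftover symbols are sent uncompressed. The flag and the list entry depend only on earlier blocks, so the delay is at most $\ell-1$.

A compressed block starts only when $d(X^t,\hat X^t)-Dt\le0$, and uncompressed blocks decrease this quantity. It therefore never exceeds $nD_{\max}$, which proves (1).

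Given the past, the pieces of a block are independent. At most $\gamma n$ of them contain a position where $\tilde{\mathbf u}$ differs from $\mathbf U_i$. By regularity, the conditional mean distortion of a compressed block is at most
$$n\big(D'+\gamma(\ell+1)D_{\max}\big)\le n(D+D')/2$$
for small $\gamma$. Thus $\mathbb ED_T\le D$. By Hoeffding's inequality, the block's distortion exceeds $nD$ with probability $2^{-\Omega(n)}$. Only such a block can trigger uncompressed blocks, and it triggers at most $\lceil D_{\max}/D\rceil$ of them. Hence
$$\mathbb ER_T\le R_{\rm g}(D)+\delta/2+\gamma+o(1).$$
Taking $\gamma\le\delta/4$ gives (5). The code is prefix-free, so $R_T^*(D)\le\mathbb ER_T$. ∎

### C. Steps Common to Both Converses

**Reduction to one slope.** By (3) and compactness of $[0,D_{\max}]$, the maximum of finitely many lines $\Lambda(s)-sD$ approximates $R_{\rm ts}$ uniformly to any accuracy. After a union bound and a rescaling of $\delta$, it suffices to fix $s\ge0$ and bound the probability of
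$$\mathcal A=\{R_T+sD_T\le\Lambda-\delta\},\qquad \Lambda=\Lambda(s)\in[0,\log V].$$

**Typicality.** Call $(\mathbf u,\mathbf x)$ *typical* if its joint type is within $\eta$ of $\nu(u)W(x\mid u)$. Let $\mathcal T$ be the set of blocks whose type is within $\eta$ of $P$. Typical pairs have $\mathbf x\in\mathcal T$. Block $i$ is typical if $(\mathbf U_i,\mathbf X_i)$ is.

Given $\epsilon>0$, for small $\eta$ and large $n$ we have
$$W^n(\mathbf x\mid\mathbf u)\le2^{-n(H-\epsilon)}\quad\text{for typical }(\mathbf u,\mathbf x),\tag{10}$$
$$P^n(\mathbf x)\le2^{-n(H(P)-\epsilon)}\quad\text{for }\mathbf x\in\mathcal T,\tag{11}$$
$$\sum_{\mathbf x\in\mathcal T}2^{-sd(\mathbf x,\mathbf y)}\le2^{n(H(P)-J(s)+\epsilon)}\quad\text{for all }\mathbf y\in\mathcal X^n.\tag{12}$$
The first two are immediate. For (12), group the terms by the joint type of $(\mathbf x,\mathbf y)$. There are polynomially many types. A type with law $(\tilde X,\tilde Y)$ contributes at most $2^{n(H(\tilde X)-I(\tilde X;\tilde Y)-s\mathbb Ed(\tilde X,\tilde Y))}$. Both the entropy and $J(s)$ are continuous in the input law, which gives (12).

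By Hoeffding's inequality, there is $c_0>0$ such that, for large $n$, each of the following fails with probability at most $2^{-c_0n}$:

- A string drawn from $\nu^n$ has type within $\eta/2$ of $\nu$.
- For any $\mathbf u$ of such a type and $\mathbf X\sim W^n(\cdot\mid\mathbf u)$, the pair $(\mathbf u,\mathbf X)$ is typical.

**Counting messages.** Let $y(w)$ be the decoder's output when it is run on the string $w$.

**Lemma 2.** *Suppose that for every binary string $w$ there is an event $\mathcal G_w$ with*
$$\mathbb E\big[2^{-sd(X^T,y(w))}\mathbb 1_{\mathcal G_w}\big]\le2^{-T(\Lambda-\delta/2)}.\tag{13}$$
*Then $\Pr[\mathcal A\cap\mathcal G_M]\le(T\log V+1)2^{-T\delta/2}$, where $\mathcal G_M=\bigcup_w(\{M=w\}\cap\mathcal G_w)$.*

*Proof.* On $\mathcal A$ we have $|M|\le T\log V$, and the term $w=M$ below is at least one when $\mathcal G_M$ occurs. Hence
$$\mathbb 1_{\mathcal A\cap\mathcal G_M}\le\sum_{|w|\le T\log V}2^{T(\Lambda-\delta)-|w|-sd(X^T,y(w))}\,\mathbb 1_{\mathcal G_w}.$$
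Take expectations, and note that the weights $2^{-|w|}$ sum to one over each length. ∎

### D. Proof of Theorem 2

**Part (i).** We may assume $Q+B\le K$, since (6) is otherwise trivial. Fix a small $\epsilon>0$ and take $\kappa\le\min\{\epsilon,c_0/2,\delta/4\}$. We strengthen the oracle, so that a call whose previous block is $\mathbf x$ returns both $h(\mathbf x)$ and all of $G(h(\mathbf x))$.

*Step 1: labels for a fixed message.* Fix $w$. Let $S$ be the set of at most $Q$ blocks that the decoder submits when run on $w$. Put $S_i=S\cup\{\mathbf X_0,\dots,\mathbf X_{i-1}\}$. Label each index $1\le i\le B-1$ as

- *listed*, if $\mathbf X_i\in S_i$;
- *fresh*, if $h(\mathbf X_i)\notin h(S_i)$;
- *colliding*, otherwise.

Let $\mathcal G_w$ be the event that all $B$ blocks are typical and at most $\epsilon B$ indices are colliding.

Since $w$ is fixed, the decoder's run does not involve the source. We may therefore reveal the randomness in this order: the shared randomness, the decoder's calls, $h(\mathbf X_0)$, and then $\mathbf U_i,\mathbf X_i,h(\mathbf X_i)$ for $i=1,2,\dots$. Let $\mathcal F_i$ contain everything up to $h(\mathbf X_i)$.

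The output $y(w)=(\mathbf y_1,\dots,\mathbf y_B)$ is $\mathcal F_0$-measurable. The set $S_i$ is $\mathcal F_{i-1}$-measurable, and the label of $i$ is $\mathcal F_i$-measurable. The entries of $G$ revealed in $\mathcal F_i$ are exactly those indexed by $h(S_i)$. So if $i$ is fresh, then given $\mathcal F_i$ we have $\mathbf U_{i+1}\sim\nu^n$, and hence $\mathbf X_{i+1}\sim P^n$.

*Step 2: verification of (13).* Fix a sequence of labels. Each label restricts a typical block $\mathbf X_i$ to an $\mathcal F_{i-1}$-measurable candidate set. Let $\alpha_i$ bound the sum of $2^{-sd(\mathbf x,\mathbf y_i)}$ over that set. Let $\beta_i$ bound
$$\max_{\mathbf x}\Pr[\mathbf X_{i+1}=\mathbf x,\ \text{block }i+1\text{ is typical}\mid\mathcal F_i]$$
on the event that $i$ has the prescribed label. By (10)–(12) and Step 1, the following values are valid.

| Label of $i$ | Candidate set | $\alpha_i$ | $\beta_i$ |
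|---|---|---|---|
| listed | $S_i$ | $Q+B\le2^{\epsilon n}$ | $2^{-n(H-\epsilon)}$ |
| fresh | $\mathcal T$ | $2^{n(H(P)-J(s)+\epsilon)}$ | $2^{-n(H(P)-\epsilon)}$ |
| colliding | $\mathcal X^n$ | $V^n$ | $1$ |

Set $\beta_0=1$ and $\alpha_B=V^n$. Let $\zeta_i$ equal $2^{-sd(\mathbf X_i,\mathbf y_i)}$ if block $i$ is typical and, for $i<B$, has the prescribed label. Let $\zeta_i=0$ otherwise. Whenever $\zeta_1\cdots\zeta_{i-1}\ne0$, we have $\mathbb E[\zeta_i\mid\mathcal F_{i-1}]\le\beta_{i-1}\alpha_i$. Therefore
$$\mathbb E\prod_{i=1}^B\zeta_i\le\prod_{i=1}^B\beta_{i-1}\alpha_i=V^n\prod_{i=1}^{B-1}\alpha_i\beta_i.$$

For both listed and fresh indices, $\alpha_i\beta_i\le2^{-n(\Lambda-2\epsilon)}$. Sum over the at most $3^B$ label sequences with at most $\epsilon B$ colliding indices. Using $\Lambda\le\log V$, we obtain
$$\frac1T\log\mathbb E\big[2^{-sd(X^T,y(w))}\mathbb 1_{\mathcal G_w}\big]\le-\Lambda+2\epsilon+2\Big(\epsilon+\frac1B\Big)\log V+\frac2n.$$
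This gives (13) for small $\epsilon$ and large $B_0,n_0$. By Lemma 2, $\Pr[\mathcal A\cap\mathcal G_M]\le2^{-n\delta/4}\le1/K$.

*Step 3: the actual run.* Now run the source, the encoder and the decoder in their natural order. Together they evaluate $h$ at no more than $Q+B$ distinct points. The values at successive new points are i.i.d. uniform. Extend them to an i.i.d. sequence of length exactly $Q+B$.

Each colliding index corresponds to a different one of the first $B$ terms, and that term equals some other term of the sequence. The expected number of colliding indices is thus at most $B(Q+B)/K$. By Markov's inequality, it exceeds $\epsilon B$ with probability at most $(Q+B)/(\epsilon K)$.

A union bound over the $K$ entries of $G$ and the $B$ blocks shows that some block is atypical with probability at most $(K+B)2^{-c_0n}\le2/K$. Altogether,
$$\Pr[\mathcal A]\le\frac{Q+B}{\epsilon K}+\frac3K,$$
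which proves (6).

**Part (ii).** Take $(\gamma,\ell)$ from Lemma 1 and let $N=\lceil2K\ln K\rceil$. For $\kappa\le\gamma/2$ and large $n$, we have $N\le2^{\gamma n}\le V^n$. Form the list of values of $F$ on the first $N$ blocks in lexicographic order.

The hashes of these blocks miss some element of $\{1,\dots,K\}$ with probability at most $Ke^{-N/K}\le1/K$. Some entry of $G$ is irregular with probability at most $K2^{-\Omega(n)}$, which is at most $1/K$ after decreasing $\kappa$. Outside these events, the list is a summary that contains every value of $F$.

One value of $F$ can be read with $n$ calls, using an arbitrary continuation of the context. The encoder builds the list with $nN$ calls and reads $F(\mathbf X_{i-1})$ at the start of each block. The decoder evaluates only the named entry. Now apply Lemma 1. If no entry matches, the block is sent uncompressed, so (1) holds for every predictor. ∎

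### E. Proof of Theorem 3

**Part (i).** Cut the source into at most $2T/\ell$ segments $\mathbf X_j$ of length at most $\ell$, where $\ell\le T$. Let $Y^T$ attain $J_T^*(s)$, with corresponding segments $\mathbf Y_j$. As in [10],
$$\sum_jI(\mathbf X_j;\mathbf Y_j)\le\sum_jI(\mathbf X_j;Y^T,\mathbf X_{<j})\le I(X^T;Y^T)+\frac{2T}{\ell}\Pi.$$

By [25], a channel with mutual information $I$ can be simulated exactly, using shared randomness, by a prefix-free code of expected length at most $I+\log(I+1)+5$. Apply this to each segment. Fix the randomness so that the expected cost, namely length plus $s$ times distortion, does not increase. Add a flag bit that allows uncompressed transmission.

The resulting deterministic segment codes have lengths at most $\ell\log V+2$. Their total cost per symbol is at most
$$J_T^*(s)+\frac2\ell\big(\Pi+\log(\ell\log V+1)+6\big)\le J_T^*(s)+\frac\delta2$$
for $\ell=\lceil c_1\Pi\rceil$ and a large constant $c_1$.

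Both terminals now draw the same $N$ independent sequences from the predictor, using $2N$ calls per symbol in total. For each segment, they choose the prefix-free quantizer of least empirical cost among those with lengths at most $\ell\log V+2$.

All costs lie in $[0,\rho\ell]$, where $\rho=\log V+2+sD_{\max}$. The empirical law of a segment has expected $\ell_1$ error at most $\sqrt{V^\ell/N}$. The expected additional cost per symbol is therefore at most $2\rho\sqrt{V^\ell/N}$. This is at most $\delta/2$ for $N=\lceil16\rho^2V^\ell/\delta^2\rceil=2^{O(\Pi)}$.

**Part (ii).** First we bound the predictive information of a fixed hashed predictor. Cut time within block $i$, and let $\mathbf X_i'$ be the part of that block after the cut. Later blocks depend on earlier symbols only through $h(\mathbf X_i)$. Also, $\mathbf X_i'$ is independent of the past given $h(\mathbf X_{i-1})$. Hence
$$I(\text{past};\text{future})\le I\big(\text{past};\,h(\mathbf X_{i-1}),\mathbf X_i',h(\mathbf X_i)\big)\le2\log K.$$

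Let $\delta'=(\Lambda(s)-J_{\rm g}(s)-\delta)/4$. Choose $D>0$ with $R_{\rm g}(D)+sD\le J_{\rm g}(s)+\delta'$. Apply Theorem 2 with accuracy $\delta'$, $K=\lfloor2^{\Pi/2}\rfloor$, $n=\lceil\Pi/(2\kappa)\rceil$, and a constant $B\ge B_0$ such that $nB\ge c\Pi$.

By Theorem 2(ii), $J_T^*(s)\le J_{\rm g}(s)+2\delta'$ with probability at least $1-2/K$. We always have $J_T^*(s)\le\log V$. Averaged over the predictor, the cost of a $(\Pi,\delta)$-optimal code is thus at most
$$\Lambda(s)-2\delta'+O(1/K).$$
By Theorem 2(i), it is at least $\Lambda(s)-\delta'-O((Q+B)/K)$. Hence $Q=\Omega(K)$ for large $\Pi$. ∎

### F. Proof of Theorem 4

**Part (ii).** Fix any $\gamma>0$ and $\ell\ge1$. We claim that, with probability $1-2^{-\Omega(n)}$,
$$\big(\psi(A_1\mathbf z+\mathbf b)\big)_{\mathbf z\in\mathbb Z_q^k}\ \text{ is a }(\gamma,\ell)\text{-summary of }F.\tag{14}$$
This list has $q^k=2^{o(n)}$ entries.

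Call a residue *unsafe* if it lies within cyclic distance $nkV$ of another arc. The fraction of unsafe residues is $O(nk/q)=o(1)$. For each $\mathbf z$, the vector $A_1\mathbf z+\mathbf b$ is uniform. By Hoeffding's inequality and a union bound over $\mathbf z$, with probability $1-2^{-\Omega(n)}$ all these vectors have at most $\gamma n$ unsafe coordinates and regular images under $\psi$.

For any block $\mathbf x$, put $\mathbf z=A_2\mathbf x$. Then $A\mathbf x+\mathbf b=(A_1\mathbf z+\mathbf b)+Z\mathbf x$, and $\|Z\mathbf x\|_\infty\le nkV$. So $F(\mathbf x)$ agrees with entry $\mathbf z$ on every coordinate that is not unsafe. This proves (14). The encoder names the entry by sending $A_2\mathbf X_{i-1}$, and Lemma 1 applies.

**Part (i).** We first prove the converse for a uniform matrix $A$ and arbitrary codes, and then transfer it to (8).

*Step 1: a moment bound for uniform $A$.* Let $(A,\mathbf b)$ be uniform. Fix $\mathbf x',\mathbf y\in\mathcal X^n$ and define
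$$\xi_{\mathbf x}=2^{-sd(\mathbf x,\mathbf y)}\,W^n(\mathbf x'\mid F(\mathbf x))\,\mathbb 1\{(F(\mathbf x),\mathbf x')\text{ is typical}\},\qquad \Sigma(\mathbf x',\mathbf y)=\sum_{\mathbf x\in\mathcal T}\xi_{\mathbf x}.$$
This sum measures how many plausible predecessors of $\mathbf x'$ lie near $\mathbf y$. We claim that, for large $n$ and with probability at least $1-2^{-n}$,
$$\Sigma(\mathbf x',\mathbf y)\le2^{-n(\Lambda-3\epsilon)}\quad\text{for all }\mathbf x',\mathbf y.\tag{15}$$

Put $\lambda=2\cdot2^{-n(\Lambda-2\epsilon)}$. By (10), $0\le\xi_{\mathbf x}\le\lambda$. The coordinates of $F(\mathbf x)$ are i.i.d., and each equals $u$ with probability at most $\nu(u)+1/q$. Since $q\ge n^2$, the law of $F(\mathbf x)$ is pointwise at most $2\nu^n$ for large $n$. By (11) and (12),
$$\mathbb E\Sigma\le2P^n(\mathbf x')\,\mathbb 1\{\mathbf x'\in\mathcal T\}\sum_{\mathbf x\in\mathcal T}2^{-sd(\mathbf x,\mathbf y)}\le\lambda.$$

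Now fix $\mathbf x_1,\dots,\mathbf x_j\in\mathcal T$. If $\mathbf x$ lies outside their affine hull over the field $\mathbb Z_q$, then $A\mathbf x+\mathbf b$ is independent of $(A\mathbf x_i+\mathbf b)_{i\le j}$. The hull has dimension at most $j-1$, so its points are determined by at most $j-1$ coordinates. It therefore contains at most $V^{j-1}$ points of $\mathcal X^n$. Splitting $\Sigma$ into the terms outside and inside the hull gives
$$\mathbb E[\xi_{\mathbf x_1}\cdots\xi_{\mathbf x_j}\Sigma]\le(1+V^{j-1})\,\lambda\,\mathbb E[\xi_{\mathbf x_1}\cdots\xi_{\mathbf x_j}].$$

Summing over $\mathbf x_1,\dots,\mathbf x_j$ yields $\mathbb E\Sigma^{j+1}\le V^j\lambda\,\mathbb E\Sigma^j$, and hence $\mathbb E\Sigma^r\le V^{r^2}\lambda^r$. By Markov's inequality and a union bound over $(\mathbf x',\mathbf y)$, (15) fails with probability at most
$$V^{2n}\,V^{r^2}\,2^r\,2^{-n\epsilon r}.$$
For the constant $r=\lceil(2\log V+2)/\epsilon\rceil$ and large $n$, this is at most $2^{-n}$.

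*Step 2: the converse for uniform $A$.* Let $\mathcal G$ be the event that all $B$ blocks are typical. Fix parameters that satisfy (15), and any $y^T=(\mathbf y_1,\dots,\mathbf y_B)$. Bound the probability of the first block and the distortion factor of the last block by one. This gives
$$\mathbb E\big[2^{-sd(X^T,y^T)}\mathbb 1_{\mathcal G}\big]\le\sum_{\mathbf x_1,\dots,\mathbf x_B\in\mathcal T}\ \prod_{i=1}^{B-1}2^{-sd(\mathbf x_i,\mathbf y_i)}\,W^n(\mathbf x_{i+1}\mid F(\mathbf x_i))\,\mathbb 1\{(F(\mathbf x_i),\mathbf x_{i+1})\text{ is typical}\}.$$
Sum over $\mathbf x_1,\dots,\mathbf x_{B-1}$ in this order, applying (15) each time, and then over $\mathbf x_B$. The result is at most
$$V^n\,2^{-n(\Lambda-3\epsilon)(B-1)}\le2^{-T(\Lambda-3\epsilon-2(\log V)/B)}.$$

For small $\epsilon$ and large $B_0$, this is (13) with $\mathcal G_w=\mathcal G$. It holds conditionally on the parameters, on $A_1$ and on the shared randomness, because these determine $y(w)$. By Lemma 2, every code has $\Pr[\mathcal A\cap\mathcal G]\le2^{-\Omega(n)}$ when $A$ is uniform.

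*Step 3: transfer.* Replace the $n$ columns of (8) by uniform vectors, one at a time. By Assumption 1, the pair $(A_1,A)$ is computationally indistinguishable from a uniform pair.

Consider the test that takes such a pair, draws $\mathbf b$, generates the source, runs the code, and accepts if $\mathcal A\cap\mathcal G$ occurs. The source can be sampled with negligible error. Acceptance depends only on the message length and on joint types over fixed alphabets. The test thus has polynomial size, and by Step 2, $\Pr[\mathcal A\cap\mathcal G]$ is negligible under (8) as well.

Finally, apply (14) with $\ell=1$ and $\gamma=\eta/6$. With probability $1-2^{-\Omega(n)}$, every value of $F$ then has type within $3\gamma=\eta/2$ of $\nu$. So under (8),
$$\Pr[\mathcal G^c]\le2^{-\Omega(n)}+B\,2^{-c_0n}.$$
Hence $\Pr[\mathcal A]$ is negligible. ∎
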